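# Separation Is Optimal up to a Plant-Dependent Factor for Long-Run Scalar LQR with Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear-quadratic regulation of a scalar plant with open-loop gain $a\ne0$, whose state reaches the controller after a fixed delay and at a limited rate. The disturbances are i.i.d., symmetric about zero, and of finite variance. A recent paper asserts that symmetric policies, under which silence does not move the controller's estimate, are optimal in this model. We study the ratio of the best symmetric cost to the optimal cost, at the same transmission budget and in the limit of a long horizon. We give examples in which this ratio approaches $5/3$ when $|a|=1$ and exceeds $(1+a^2)/2$ when $|a|\ge2$. We then prove that it is less than $2$ whenever $|a|\le1$. For $|a|>1$ it is bounded by a constant that depends only on $a$ and is polynomial in $|a|$ for $|a|\ge2$. Both upper bounds are uniform in the disturbance law, the rate, the delay, and the cost weights, and neither needs unimodality.

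## 1 Introduction

When a feedback loop is closed over a shared network, the sensor can report only a fraction of its measurements. The designer must then choose both a scheduler and a controller. Letting the scheduler react to the state improves on periodic sampling [2], but it couples the two choices: a controller that knows the scheduling rule learns something from every slot in which nothing arrives.

The usual way to remove this coupling is to require that silence leave the conditional mean of the accumulated disturbance at zero. Etcibasi, Koksal, and Ekici [1] call such policies *symmetric*. Within this class the controller runs a linear predictor, and the scheduler solves an ordinary dynamic program. Following [1], we call this decomposition *separation*. Theorem 3 of [1] asserts that it loses nothing for the scalar linear-quadratic regulator (LQR) with i.i.d. symmetric disturbances.

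The established optimality results assume more. Imer and Başar [3] optimized over symmetric thresholds under a hard budget. Lipsa and Martins [5] and Nayyar et al. [6], building on Hajek, Mitzel, and Yang [4], proved joint optimality of thresholds and linear prediction for Gaussian or symmetric *unimodal* disturbances. Chakravorty and Mahajan [7] treated the long-run problem under unimodality by renewal arguments.

Without unimodality, much less is known. Molin and Hirche [8] found numerically that an asymmetric rule lowers a combined estimation and communication cost by about 45% for bimodal noise. Aggarwal, Maity, and Başar [9] use learning to exploit silence under general noise. We know of no published bound, valid for all symmetric laws and all rates, on the cost of separation at a fixed budget. Such a bound is delicate because the optimal cost can fall very steeply with the rate, so the symmetric policy must match the rate exactly.

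Our contributions, all for the scalar model with symmetric i.i.d. disturbances and a long horizon, are as follows:

- We show that separation can fail for every $a\neq0$. The cost ratio can approach $5/3$ when $|a|=1$ and can exceed $(1+a^2)/2$ when $|a|\ge2$ (Theorem 2).
- We prove that for $|a|\le1$ every policy costs more than half as much as the best symmetric policy with the same budget (Theorem 3).
- We prove that for $|a|>1$ the ratio is bounded in terms of $a$ alone, and by a fixed power of $|a|$ when $|a|\ge2$ (Theorem 4).

We first reduce the problem to the design of a single interval between updates. We then give the examples and prove the two upper bounds. The constants in the lower and upper bounds do not match, and the conclusion lists the gaps.

## 2 System Model

We use the model of [1]. The plant is
$$X_{k+1}=aX_k+bU_k+W_k,\qquad X_0=0,\qquad a,b\ne0 .$$
The $W_k$ are i.i.d. and symmetric about zero, with variance $\sigma^2\in(0,\infty)$. The scheduler chooses $D_k\in\{0,1\}$ from the states up to time $k$ and the earlier decisions and inputs. For a fixed delay $\tau\ge1$, the controller chooses $U_k$ from
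$$I_k^{\mathcal C}=\{(D_j,D_jX_j):j\le k-\tau\}.$$
Policies are deterministic and measurable. Given $q,r>0$ and $r_s\in(0,1]$, the problem is
$$P_1:\quad \inf\ \frac1N\,\mathbb E\Big[\sum_{k=0}^{N-1}(qX_k^2+rU_k^2)+qX_N^2\Big]\quad\text{s.t.}\quad \sum_{k=0}^{N-1}D_k\le Nr_s\ \text{ a.s.}$$

Let $t_k$ be the last $j\le k$ with $D_j=1$, or $0$ if there is none. The disturbance accumulated since then is $Z_k=\sum_{j=t_k}^{k-1}a^{k-1-j}W_j$.

**Definition 1** ([1]). A policy is *symmetric* if $\mathbb E[Z_k\mid I^{\mathcal C}_{k+\tau}]=0$ for all $k$.

Let $J_N^*$ be the value of $P_1$, and let $J_N^{\rm sym}$ be its value over symmetric policies.

To describe one interval between updates, take fresh disturbances $W_1,W_2,\dots$ and put
$$S_0=0,\qquad S_m=aS_{m-1}+W_m .$$

**Definition 2.** A *cycle* consists of a deterministic real sequence $(c_m)$ with $c_0=0$ and a stopping time $T\ge1$ of $(W_m)$, such that
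$$\ell=\mathbb ET\qquad\text{and}\qquad\Delta=\mathbb E\sum_{m=0}^{T-1}(S_m-c_m)^2$$
are finite. It is *centered* if $c\equiv0$. A *mixture* is a finite convex combination of the pairs $(\ell,\Delta)$ of cycles.

Here $T$ is the time to the next update, and $c_m$ is the estimate of $S_m$ after $m$ silent slots. For $\rho>0$, define
$$d^*(\rho)=\inf\{\Delta/\ell:\ (\ell,\Delta)\text{ is a mixture with }\ell\ge1/\rho\}.$$
Define $d^{\rm sym}(\rho)$ in the same way from centered cycles.

Both functions are finite and nonincreasing. They are convex, hence continuous, because $(\ell,\Delta)\mapsto(1/\ell,\Delta/\ell)$ sends segments to segments. Replacing $W_m$ by $(-1)^mW_m$ shows that they depend on $a$ only through $|a|$. We therefore take $a>0$ when estimating them.

Let $P>0$ solve the Riccati equation $P=q+a^2P-\Lambda$, where $\Lambda=(abP)^2/(r+b^2P)$. Set
$$\kappa=a^{-2\tau}\Big(\frac P\Lambda+\sum_{j=0}^{\tau-1}a^{2j}\Big).$$

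**Theorem 1.** *The limits $J^*=\lim_NJ_N^*$ and $J^{\rm sym}=\lim_NJ_N^{\rm sym}$ exist, and*
$$J^*=\Lambda a^{2\tau}\big(d^*(r_s)+\kappa\sigma^2\big),\qquad J^{\rm sym}=\Lambda a^{2\tau}\big(d^{\rm sym}(r_s)+\kappa\sigma^2\big).\tag{1}$$

*Proof.* See Appendix A. ∎

This is a renewal reduction of the kind used in [7], adapted to arbitrary estimates and a pathwise budget. Since $\Lambda\le a^2P$ and $\Lambda>(a^2-1)P$,
$$\kappa\ge2\ \text{ if }|a|\le1,\qquad\quad \frac1{a^2}\le\kappa<\frac1{a^2-1}\ \text{ if }|a|>1.\tag{2}$$

**Definition 3.** The *price of separation* $R(a)$ is the supremum of $J^{\rm sym}/J^*$ over all $b,q,r,\tau,r_s$ and all disturbance laws allowed above.

## 3 Suboptimality of Symmetric Policies

We give two examples. The second lets silence signal the sign of the disturbance, which is the mechanism observed in [8]. The first keeps its advantage as $\sigma^2\to0$, so the term $\kappa\sigma^2$ in (1) does not dilute it.

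**Theorem 2.** *The following hold for all $b,q,r,\tau$.*

*(i) Let $|a|=1$ and $0<\varepsilon\le1$. Let $W=\pm1$ with probability $\varepsilon/2$ each and $W=0$ otherwise, and let $r_s=\varepsilon/2$. Then*
$$d^*(r_s)\le\frac{2(1-\varepsilon)}{10-9\varepsilon}\le\frac15,\qquad d^{\rm sym}(r_s)\ge\frac13 .$$
*Hence $R(\pm1)\ge5/3$.*

*(ii) Let $W=\pm1$ with equal probabilities, and let $1/2\le r_s<1$. Then $J^{\rm sym}>J^*$ for every $a\ne0$. If $|a|\ge2$, then*
$$J^{\rm sym}/J^*=1+(1-r_s)/\kappa ,$$
*and no disturbance law gives a larger ratio at this rate. Hence $R(a)>(1+a^2)/2$ for $|a|\ge2$.*

*Proof.* (i) Let $T$ be the exit time of $S$ from $\{0,1\}$, and let $c_m=\mathbb E[S_m\mid T>m]$. The probabilities $\Pr(S_m=0,T>m)$ and $\Pr(S_m=1,T>m)$ have sum $u_m=(1-\varepsilon/2)^m$ and difference $v_m=(1-3\varepsilon/2)^m$. Thus $\ell=2/\varepsilon$, and
$$\Delta=\sum_{m\ge0}\frac{u_m^2-v_m^2}{4u_m}=\frac14\Big(\frac2\varepsilon-\frac{4-2\varepsilon}{\varepsilon(10-9\varepsilon)}\Big)=\frac2\varepsilon\cdot\frac{2(1-\varepsilon)}{10-9\varepsilon}.$$

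For the bound on $d^{\rm sym}$, let $h(x)=\mathbf 1\{x=0\}$. The drift $\mathbb Eh(x+W)-h(x)$ is $-\varepsilon$ at $0$, is $\varepsilon/2$ at $\pm1$, and vanishes at the other integers. So, for every integer $x$,
$$x^2-\frac23\ \ge\ \frac2{3\varepsilon}\big(\mathbb Eh(x+W)-h(x)\big).$$
By optional stopping, every centered cycle satisfies
$$\Delta-\frac23\ell\ \ge\ \frac2{3\varepsilon}\big(\mathbb Eh(S_T)-1\big)\ \ge\ -\frac2{3\varepsilon}.$$
The same holds for mixtures, so $\ell\ge2/\varepsilon$ implies $\Delta/\ell\ge1/3$. Since $\sigma^2=\varepsilon$, letting $\varepsilon\to0$ in (1) gives $R(\pm1)\ge5/3$.

(ii) Let $T$ be the first $m$ with $W_m=-1$, and let $c_m=\sum_{j<m}a^j$. Then $\ell=2$ and $\Delta=0$, so $d^*(r_s)=0$.

Every centered cycle satisfies
$$T-1=\sum_{m=1}^{T-1}(S_m-aS_{m-1})^2\le(1+a)^2\sum_{m<T}S_m^2 .$$
Hence $d^{\rm sym}(r_s)\ge(1-r_s)/(1+a)^2>0$. If $a\ge2$, induction gives $|S_m|\ge1$ for all $m\ge1$, and so $d^{\rm sym}(r_s)\ge1-r_s$.

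For any disturbance law, mixing $T\equiv1$ and $T\equiv2$ gives $d^{\rm sym}(r_s)\le(1-r_s)\sigma^2$. With (1), this proves both the value of the ratio and its maximality. The last claim follows from (2) with $r_s=1/2$. ∎

**Remark 1.** In both examples $J_N^{\rm sym}>J_N^*$ for all large $N$, so Theorem 3 of [1] does not hold as stated. Its proof averages $(S_m-c_m)^2$ given only the data at the last update, and obtains $\mathbb ES_m^2+c_m^2$. This error is incurred only on $\{T>m\}$, however. There its average is $\mathbb E[S_m^2\mid T>m]-c_m^2$, and both terms depend on the scheduler.

**Remark 2.** For $\varepsilon\le2/3$, the law in (i) is unimodal on the integers. This does not conflict with the lattice theorem of [6], whose estimates are integers. A control input is real-valued, and the example uses estimates strictly between $0$ and $1$.

## 4 Near-Optimality of Symmetric Policies

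We now bound the cost of every policy from below in terms of the best symmetric cost. The cases $|a|\le1$ and $|a|>1$ need different arguments.

### 4.1 Stable and Marginally Stable Plants

Run an arbitrary cycle on two independent copies of the noise, and stop when either copy transmits. The estimates $c_m$ cancel in the difference of the copies, as in classical symmetrization. The next lemma shows that a nearly optimal cycle keeps about half its value under this early stopping. It is analogous to the inequality $\mathbb E\min(T,T')\ge\mathbb ET/2$ for lifetimes that are new better than used in expectation [10].

**Lemma 1.** *Let $\theta\ge0$ and $\lambda>d^*(r_s)+\theta r_s$. Let $S'$ and $S''$ be independent copies of $S$. There is a bounded stopping time $V\ge1$ of the pair $(S',S'')$ such that*
$$\mathbb E\sum_{j<V}(S'_j-S''_j)^2+\theta\ \le\ 2\lambda\,\mathbb EV.\tag{3}$$

*Proof.* Some mixture, and hence some cycle, has $\lambda\ell-\Delta>\theta$. This remains true after truncating $T$ at a large integer $n$. Let $G$ be the supremum of $\lambda\ell-\Delta$ over cycles with $T\le n$, so that $\theta<G\le\lambda n$. Choose such a cycle with
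$$\mathbb E\sum_{m<T}(\lambda-e_m^2)\ge\frac{G+\theta}2,\qquad e_m=S_m-c_m .$$

Fix $t\ge1$ and condition on $W_1,\dots,W_t$, with $T>t$. What remains is a cycle with stopping time $T-t\le n$ and estimates $c_{t+j}-a^jS_t$ for $j\ge1$. Dropping the term $-e_t^2$ gives
$$\mathbb E\Big[\sum_{m=t}^{T-1}(\lambda-e_m^2)\,\Big|\,W_1,\dots,W_t\Big]\le G\quad\text{on }\{T>t\}.\tag{4}$$

Run the chosen cycle on both copies, and let $V=\min(T',T'')$. Then
$$\mathbb E\sum_{m<V}\big(\lambda-(e'_m)^2\big)\ \overset{(a)}\ge\ \frac{G+\theta}2-G\Pr(T''<T')\ \overset{(b)}\ge\ \frac\theta2 .\tag{5}$$
Step (a) applies (4) to the first copy at the independent time $t=T''$. Step (b) uses $\Pr(T''<T')\le1/2$.

Finally, $S'_m-S''_m=e'_m-e''_m$, so independence gives
$$\mathbb E[(S'_m-S''_m)^2;V>m]=2\,\mathbb E[(e'_m)^2;V>m]-2\big(\mathbb E[e_m;T>m]\big)^2 .$$
Drop the last term, sum over $m$, and apply (5). ∎

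The pair $(S',S'')$ may stop twice as often as the original cycle, but it also uses two disturbances per step. We can therefore simulate it inside the scheduler of a *single* plant. The odd-numbered disturbances drive $S'$, and the negatives of the even-numbered ones drive $S''$. The scheduler transmits at time $2V$, which restores the rate. When $|a|\le1$, the true error is controlled by $S'-S''$.

**Theorem 3.** *Let $0<|a|\le1$. For every symmetric disturbance law of finite variance and every $r_s\in(0,1]$,*
$$d^{\rm sym}(r_s)\le2\,d^*(r_s)+\tfrac74\sigma^2 .$$
*Consequently $J^{\rm sym}<2J^*$ for all $b,q,r,\tau$. In particular, $5/3\le R(\pm1)\le2$.*

*Proof.* See Appendix B. ∎

### 4.2 Unstable Plants

By Theorem 2(ii), the factor $2$ does not extend to all unstable plants. Instability offers a different tool: once $S_m$ is large, it rarely returns. The length of a cycle can then be estimated from the marginal laws of $S_m$. For $s>0$, define
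$$F(s)=\sum_{m\ge0}\mathbb E\,e^{-S_m^2/s},\qquad F^*(s)=\sum_{m\ge0}\ \sup_{c\in\mathbb R}\mathbb E\,e^{-(S_m-c)^2/s}.$$
Roughly, $F(s)$ is the time that $S$ spends within $\sqrt s$ of zero, and $F^*(s)$ is the time it spends within $\sqrt s$ of the best deterministic path. Each can be arbitrarily large, but their difference cannot.

**Lemma 2.** *For every $a_0>1$ there is a constant $C$ such that*
$$F^*(s)\le F(s)+C<\infty$$
*for all $a\ge a_0$, all $s>0$, and all symmetric disturbance laws with $0<\sigma^2<\infty$.*

The proof uses two classical tools for concentration functions: characteristic functions [11] and the counting of signed sums [12]. It switches from the first to the second at the median of $|W|$.

*Proof.* Rescale so that $s=1$. Let $f_m$ and $f_m^*$ be the $m$th terms of $F$ and $F^*$, so that $f_0=f_0^*=1$. The sum $S_m$ has the law of $\sum_{i<m}a^iW_i$.

*Step 1: Early terms.* Let $M$ be a median of $|W|$, and let $\pi=\Pr(|W|\le M)\ge1/2$. The characteristic function of $W$ is real and satisfies
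$$\varphi(t)\ge\pi(1-t^2M^2/2)-(1-\pi)\ge-t^2M^2/2 .$$
The characteristic function of $S_m$ is $\Phi_m(t)=\prod_{i<m}\varphi(a^it)$. If it is negative, then one of its factors is negative, and the others have modulus at most one. Hence $\Phi_m(t)\ge-a^{2m-2}t^2M^2/2$.

Let $\xi$ be a centered Gaussian variable with variance $2$, so that $e^{-x^2}=\mathbb E\cos\xi x$. For $m\ge1$,
$$f_m^*-f_m=\sup_c\mathbb E\big[-\Phi_m(\xi)(1-\cos\xi c)\big]\le2a^{2m-2}M^2.\tag{6}$$

*Step 2: Late terms.* Let $M'>0$ satisfy $p=\Pr(|W|\ge M')>0$. Let $m_0$ be the least $m\ge0$ with $a^mM'\ge1$. For $j\ge1$, consider the $j$ numbers $a^i|W_i|$ with $m_0\le i<m_0+j$. Let $n$ count the intervals $[3^h,3^{h+1})$, $h=0,1,\dots$, that contain at least one of them.

Condition on all the magnitudes. Using intervals whose indices $h$ have the same parity, select at least $n/2$ of these numbers so that each is at least $1$ and exceeds three times the previous one. Their signs are independent and fair, and distinct sign patterns give sums at distance at least $1$. Over any set with this spacing, $e^{-(x-c)^2}$ sums to at most $2\sum_{k\ge0}e^{-k^2}<3$. Conditioning also on the other signs, we obtain
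$$f^*_{m_0+j}\le3\,\mathbb E\,2^{-n/2}.$$

Let $\mu_h$ be the expected number of the $j$ values that lie in interval $h$. For fixed $w$, at most $B=1+\log_{a_0}3$ indices $i$ put $a^i|w|$ in that interval. Since the $W_i$ have a common law, $\mu_h\le B$. Also $\sum_h\mu_h\ge pj$. By independence,
$$\mathbb En\ge\sum_h(1-e^{-\mu_h})\ge\sum_h\frac{\mu_h}{1+\mu_h}\ge\gamma j,\qquad\gamma=\frac p{1+B}.$$

Changing one of the $j$ disturbances changes $n$ by at most one. The bounded differences inequality [13] therefore gives $\Pr(n\le\mathbb En-x)\le e^{-2x^2/j}$ for $x>0$. Taking $x=\gamma j/2$, we get
$$f^*_{m_0+j}\le3\big(2^{-\gamma j/4}+e^{-\gamma^2j/2}\big).\tag{7}$$
In particular, $F^*$ is finite.

*Step 3: Combination.* If $M=0$, then (6) gives $F^*=F$. Otherwise take $M'=M$, so that $p\ge1/2$. By (6), the terms with $m\le m_0$ contribute at most $2/(1-a_0^{-2})$ to $F^*-F$. By (7), the remaining terms contribute at most a constant that depends only on $a_0$. ∎

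Thus informative silence can lengthen a cycle by only a bounded number of slots on average. A symmetric threshold rule recovers those slots when its threshold is multiplied by a bounded power of $|a|$.

**Theorem 4.** *For every $a_0>1$ there is a finite exponent $\beta(a_0)$ such that*
$$R(a)\le|a|^{\beta(a_0)}\qquad\text{for all }|a|\ge a_0 .$$
*In particular, $R(a)$ is finite for every $a\neq0$, and $(1+a^2)/2<R(a)\le|a|^{\beta(2)}$ for $|a|\ge2$.*

*Proof.* See Appendix C. ∎

## 5 Numerical Results

The values below are evaluations of (1) and Theorem 2, rounded down. No simulation is involved. We take $b=q=r=1$ and $\tau=1$, as in the experiments of [1].

For $a=1$ we have $\kappa=(3+\sqrt5)/2$. The three-point law of Theorem 2(i) gives the following lower bounds.

| $r_s$ | 0.4 | 0.25 | 0.05 | 0.005 | 0.0005 |
|---|---|---|---|---|---|
| $J^{\rm sym}/J^*$ is at least | 1.08 | 1.10 | 1.29 | 1.59 | 1.65 |

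By Theorem 3, no symmetric law reaches $2$ for this plant at any rate. For $a=2,3,5$, the two-point law at $r_s=1/2$ gives the ratios $2.52$, $5.00$, and $13.00$. The Gaussian, uniform, and Laplace laws simulated in [1] all have unimodal densities, so they would not reveal these gaps.

## 6 Conclusion

Symmetry of the disturbances does not make separation optimal for scalar LQR under intermittent feedback. It does limit the long-run loss to a factor that depends only on the open-loop gain, with no extra transmissions. This factor is at most $2$ when $|a|\le1$. It grows at least quadratically and at most polynomially as $|a|\to\infty$.

Several gaps remain. We have not located $R(1)$ within $[5/3,2]$, nor shown that the growth of $R(a)$ is exactly quadratic. Our upper bound for unstable plants deteriorates as $|a|\downarrow1$, and we do not know whether $R(a)$ does. Finally, the upper bounds concern the limit $N\to\infty$ and are not uniform over short horizons.

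## Appendix A: Proof of Theorem 1

*Step 1: Reduction to estimation.* Let $P_N=q$, and put
$$L_k=\frac{abP_{k+1}}{r+b^2P_{k+1}},\qquad\Lambda_k=(r+b^2P_{k+1})L_k^2,\qquad P_k=q+a^2P_{k+1}-\Lambda_k .$$
As $N-k\to\infty$, we have $P_k\uparrow P$ and $\Lambda_k\uparrow\Lambda$. By completing squares, any finite cost in $P_1$ equals
$$\frac1N\sum_{k<N}\Big(P_{k+1}\sigma^2+\Lambda_k\,\mathbb E(X_k+U_k/L_k)^2\Big).$$

The state $X_{k+\tau}$ is the sum of $a^\tau Z_k$, a function of $I^{\mathcal C}_{k+\tau}$, and $\sum_{j<\tau}a^jW_{k+\tau-1-j}$. The last term is independent of $(Z_k,I^{\mathcal C}_{k+\tau})$. Choosing $U_{k+\tau}$ is therefore equivalent to choosing an $I^{\mathcal C}_{k+\tau}$-measurable estimate $\hat Z_k$, with
$$\mathbb E(X_{k+\tau}+U_{k+\tau}/L_{k+\tau})^2=\sigma^2\sum_{j<\tau}a^{2j}+a^{2\tau}\,\mathbb E(Z_k-\hat Z_k)^2 .$$
The first $\tau$ terms of the cost are nonnegative, and contribute $O(1/N)$ when the first $\tau$ inputs are zero. It remains to identify the best average estimation error.

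*Step 2: Lower bound.* Fix $\eta\in(0,\Lambda)$. Choose $n=N-O(1)$ with $n+\tau<N$ and $\Lambda_{k+\tau}\ge\Lambda-\eta$ for $k\le n$. Split $\{0,\dots,n\}$ into intervals that start at time $0$ and at each transmission. There are at most $Nr_s+1$ of them.

Condition on the disturbances before the start of an interval. Its length is then a stopping time of the subsequent disturbances. Its estimates form a deterministic sequence, because the controller learns only that silence continues. After discarding the error at its first slot, the interval is a cycle.

The mean of an integrable random point in $\mathbb R^2$ lies in the convex hull of its possible values. Averaging over intervals and histories therefore gives a mixture with $\ell\ge(n+1)/(Nr_s+1)$, and
$$\frac1{n+1}\sum_{k\le n}\mathbb E(Z_k-\hat Z_k)^2\ge d^*\Big(\frac{Nr_s+1}{n+1}\Big).$$
Under a symmetric policy, $\mathbb E(Z_k-\hat Z_k)^2\ge\mathbb EZ_k^2$, so the same bound holds with $d^{\rm sym}$. Let $N\to\infty$, use continuity, and then let $\eta\to0$.

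*Step 3: Upper bound.* By continuity, some mixture has $\ell>1/r_s$ and $\Delta/\ell<d^*(r_s)+\eta$. Both inequalities survive truncation of the stopping times and rational approximation of the weights. The mixture is then realized by repeating a finite list of bounded cycles. The scheduler can run these cycles because it recovers past disturbances from the states and inputs. The controller uses the estimates $c_m$. By Wald's identity, applied to passes through the list, the total expected squared error up to time $N$ is at most $(N+O(1))\Delta/\ell$.

To enforce the budget, fix an integer $K>1/r_s$. At an update time $t$, start the next cycle only if the unused budget is at least $1+(N-t)/K$. Otherwise switch permanently to transmitting every $K$ slots, with zero estimates. For large $N$, the unused budget at each update time $t$ is then at least $(N-t)/K$, so the constraint always holds.

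By the strong law of large numbers, without the switch the unused budget at time $t$ exceeds $(N-t)/K$ by
$$(r_s-1/K)(N-t)+(r_s-1/\ell)\,t-o(N),$$
uniformly in $t\le N$, almost surely. Hence the probability of switching tends to zero. After a switch the expected squared error per slot is bounded, so switching adds $o(N)$ to the total.

*Step 4: Symmetric implementation.* Let $T$ belong to a centered cycle, and let $\zeta$ be the sign of the first nonzero term of $W=(W_m)$. Then $T(\zeta W)$ and $T(-\zeta W)$ are stopping times, and each is unchanged by $W\mapsto-W$. Their equal mixture has the same $(\ell,\Delta)$ as $T$. Under such stopping times, $S_m$ has mean zero given silence. Applying Step 3 to these cycles gives a symmetric policy and proves the formula for $J^{\rm sym}$. ∎

## Appendix B: Proof of Theorem 3

*Step 1: Choice of the cycle.* Let $-\theta\le0$ be a subgradient of $d^{\rm sym}/2$ at $r_s$. Every centered cycle then satisfies
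$$\tfrac12d^{\rm sym}(r_s)+\theta r_s\ \le\ \tfrac12d^{\rm sym}(1/\ell)+\theta/\ell\ \le\ (\Delta/2+\theta)/\ell .\tag{8}$$

Fix $\lambda>d^*(r_s)+\theta r_s$. Drive $S'$ by $(W_{2j-1})_{j\ge1}$ and $S''$ by $(-W_{2j})_{j\ge1}$. By symmetry, these are independent copies of $S$. Their difference $Y=S'-S''$ obeys
$$Y_j=aY_{j-1}+W_{2j-1}+W_{2j}.$$
Take $V$ from Lemma 1. Then $T=2V$ is a stopping time of $(W_m)$. We use the centered cycle with this stopping time.

Write $v=\mathbb EV$, so that $\ell=2v$. For a process $A$, write $\|A\|^2=\mathbb E\sum_{j<V}A_j^2$. Let $E_j=S_{2j}$. The disturbance $W_{2j+1}$ is independent of the pair $(E_j,\mathbf 1\{V>j\})$, and $S_{2j+1}=aE_j+W_{2j+1}$. Hence
$$\Delta=(1+a^2)\|E\|^2+\sigma^2v.\tag{9}$$

*Step 2: Comparison of $E$ with $Y$.* We claim that
$$(1+a^2)\|E\|^2\le2\|Y\|^2+\tfrac52\sigma^2v.\tag{10}$$
If $a=1$, then $E=Y$ and (10) is immediate.

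Let $0<a<1$. Since $E_j=a^2E_{j-1}+aW_{2j-1}+W_{2j}$, we can write $E=A+B$, where $A_0=B_0=0$ and
$$A_j=a^2A_{j-1}+\frac{1+a}2(Y_j-aY_{j-1}),\qquad B_j=a^2B_{j-1}+\frac{1-a}2(W_{2j}-W_{2j-1}).$$

The map from $Y$ to $A$ is a stable causal filter with gain
$$\frac{1+a}2\max_{|z|=1}\Big|\frac{1-az}{1-a^2z}\Big|=\frac{(1+a)^2}{2(1+a^2)}\le1 .$$
Indeed, the squared modulus is a fractional linear function of $\operatorname{Re}z$, so it suffices to compare $z=1$ with $z=-1$. Apply Parseval's identity on each sample path, with the input set to zero from time $V$ onward. This gives $\|A\|\le\|Y\|$.

Optional stopping at the bounded time $V$ gives
$$0\le\mathbb EY_V^2=2\sigma^2v-(1-a^2)\|Y\|^2,\qquad0\le\mathbb EB_V^2=\tfrac12(1-a)^2\sigma^2v-(1-a^4)\|B\|^2 .$$
It follows that
$$2(1+a^2)\|Y\|\,\|B\|\le\frac{2\sqrt{1+a^2}}{1+a}\,\sigma^2v\le2\sigma^2v,\qquad(1+a^2)\|B\|^2\le\frac{1-a}{2(1+a)}\,\sigma^2v\le\tfrac12\sigma^2v .$$
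Expanding $\|E\|^2\le(\|Y\|+\|B\|)^2$ proves (10).

*Step 3: Conclusion.* By (9), (10), and (3),
$$\Delta/2+\theta\le\|Y\|^2+\theta+\tfrac74\sigma^2v\le\big(\lambda+\tfrac78\sigma^2\big)\ell .$$
Insert this in (8) and let $\lambda\downarrow d^*(r_s)+\theta r_s$. The terms $\theta r_s$ cancel, leaving $d^{\rm sym}(r_s)\le2d^*(r_s)+\frac74\sigma^2$. Since $\kappa\ge2>7/4$, equation (1) gives $J^{\rm sym}<2J^*$. ∎

## Appendix C: Proof of Theorem 4

Let $a\ge a_0$. Fix $C\ge1$, depending only on $a_0$, that is at least the constant of Lemma 2 and at least each of
$$\sum_{m\ge0}e^{-a_0^{2m}/4},\qquad\frac4{a_0^2-1},\qquad\frac{2a_0^2}{(a_0-1)^2}.$$
Put
$$d=d^*(r_s),\qquad\ell_0=1/r_s,\qquad\ell_1=\ell_0+C+1,\qquad s_0=8C^2\ell_0(d+\sigma^2).$$
Since $\ell_1+C\le4C\ell_0$,
$$C\,\frac{\sigma^2}s\,(\ell_1+C)\le\frac12\qquad\text{for all }s\ge s_0.\tag{11}$$

*Step 1: A lower bound on $F(s_0)$.* Apply $1\le e^{-x}+x$ with $x=(S_m-c_m)^2/s_0$ on $\{T>m\}$, and sum over $m$. Every cycle, and hence every mixture, satisfies $\ell\le F^*(s_0)+\Delta/s_0$. Taking mixtures with $\ell\ge\ell_0$ and $\Delta/\ell\to d$ gives
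$$F^*(s_0)\ge\ell_0(1-d/s_0)\ge\ell_0-1 .$$
By Lemma 2, $F(s_0)\ge\ell_0-1-C$.

*Step 2: Raising the scale.* Conditional Jensen's inequality gives
$$\mathbb E\big[e^{-S_{m+1}^2/(a^2s)}\mid S_m\big]\ge e^{-S_m^2/s}\,e^{-\sigma^2/(a^2s)}.$$
Sum over $m$ and use (11). For $s\ge s_0$,
$$F(a^2s)\ge1+(1-\sigma^2/s)F(s)\ge\min\{F(s),\ell_1\}+\tfrac12 .$$
From now on let $s=a^{2n_0}s_0$, where $n_0=\lceil4C+4\rceil$. By Step 1, $F(s)\ge\ell_1$.

*Step 3: Length of the threshold cycle.* Let $T=\min\{m:S_m^2>s\}$ and $\ell=\mathbb ET$. Then $\ell\le eF(s)<\infty$. By the strong Markov property,
$$F(s)\le\ell+\mathbb EH(S_T),\qquad H(x)=\sum_{m\ge0}\mathbb E\,e^{-(a^mx+S_m)^2/s}.$$

Suppose $x^2>s$. The martingale $a^{-m}S_m$ has variance at most $\sigma^2/(a^2-1)$. Let $\nu$ be the first time its modulus is at least $\sqrt s/2$. Kolmogorov's maximal inequality gives $\Pr(\nu<\infty)\le C\sigma^2/s$.

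For $m<\nu$ we have $|a^mx+S_m|\ge a^m\sqrt s/2$, so these terms contribute at most $C$ to $H(x)$. Given the history at a finite $\nu$, the remaining terms contribute at most $F^*(s)\le F(s)+C$. Therefore
$$\ell\ge F(s)-C-C\,\frac{\sigma^2}s\big(F(s)+C\big).$$
By (11), the right side is increasing in $F(s)$. Since $F(s)\ge\ell_1$, a second use of (11) gives $\ell\ge\ell_1-C-\frac12\ge\ell_0$.

*Step 4: Error of the threshold cycle.* Let $Q=(\sum_{m<T}S_m^2)^{1/2}$. Use $aS_m=S_{m+1}-W_{m+1}$ for $m\le T-2$, together with $S_{T-1}^2\le s$. The triangle inequality gives
$$aQ\le Q+\Big(\sum_{m=1}^TW_m^2\Big)^{1/2}+a\sqrt s .$$
Thus $Q^2\le C(s+\sum_{m=1}^TW_m^2)$, and Wald's identity gives $\Delta\le C(s+\sigma^2\ell)$.

This centered cycle has $\ell\ge1/r_s$, so
$$d^{\rm sym}(r_s)\le C(s/\ell_0+\sigma^2)\le9C^3a^{2n_0}(d+\sigma^2).$$
By (2), $d+\sigma^2\le a^2(d+\kappa\sigma^2)$. Equation (1) now yields
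$$R(a)\le1+9C^3a^{2n_0+2}.$$
Since $a\ge a_0>1$ and $C,n_0$ depend only on $a_0$, the right side is at most $a^{\beta(a_0)}$ for a finite $\beta(a_0)$. The remaining claims follow from Theorems 2 and 3. ∎
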